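# Necessary and Sufficient Conditions for Convergence Rates of CGNE Preconditioned in Hilbert Scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the conjugate gradient method for the normal equations, preconditioned in a Hilbert scale and stopped by the discrepancy principle with $\tau>1$. Egger proved Hölder rates for this method under a source condition that depends on the preconditioner. We give a condition that is both necessary and sufficient for the worst case error in the original norm to be $O(\psi(\delta))$. The rate $\psi$ may be any positive nondecreasing function such that $\psi(\delta)\delta^{-\kappa}$ is nonincreasing for some $\kappa<1$. We assume only that the forward operator is bounded and injective and that the preconditioned adjoint is bounded. It follows that, on Egger's source sets, the method attains every rate $\delta^\kappa$, $0<\kappa<1$, that any method attains. We also characterize when it converges for all solutions, and prove optimal logarithmic rates under a two-sided exponential smoothing condition.

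## 1 Introduction

Let $T:\mathcal X\to\mathcal Y$ be a bounded, injective linear operator between real Hilbert spaces. We wish to recover the solution $x^\dagger$ of

$$Tx=y \tag{1}$$

from data $y^\delta$ with

$$\|y-y^\delta\|\le\delta. \tag{2}$$

If (1) is ill-posed, an iterative solver must be terminated early. We use the discrepancy principle, which for a fixed $\tau>1$ selects

$$k_*=k_*(\delta,y^\delta):=\min\{k\ge0:\ \|y^\delta-Tx_k^\delta\|\le\tau\delta\}. \tag{3}$$

With this rule, conjugate gradients for the normal equations (CGNE) are order optimal under Hölder source conditions. This result is due to Nemirovskii [13]; see also [5, 8].

Egger [3] accelerated CGNE with a preconditioner $L^{-2s}$, $s\le0$, where $L$ generates a Hilbert scale. His main theorem gives the rate $O(\delta^{u/(a+u)})$ for the resulting method (HSCGNE). It requires a one-sided smoothing condition of order $a\ge-2s$ and a source condition of order $u$ for the preconditioned operator. The theorem does not say which solutions have this rate, or whether the method converges without a source condition. Under the one-sided condition, the rate is known to be optimal only in a norm stronger than that of $\mathcal X$. An extension to logarithmic source conditions is proposed as a problem in [3, Example 4].

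Without preconditioning, more is known. Blanchard and Mathé [2] proved rates for conjugate gradient type methods under general source conditions. Hucker and Reiß [11] proved oracle-type inequalities for the prediction error of CGNE and deduced rates for the reconstruction error. Conditions that are necessary as well as sufficient were obtained for *linear* spectral methods by Neubauer [14], Albani et al. [1], and Hohage and Weidling [10]. In these works the spectral projections of the iteration operator are orthogonal in the norm that measures the error. After preconditioning, they need not be orthogonal in $\mathcal X$. In Hilbert scale theory this difficulty is usually handled by link conditions between $T$ and $L$, which lead to sufficient conditions for rates (cf. [3, 4, 12]).

Here we determine the rates of HSCGNE in the norm of $\mathcal X$ for each individual solution, assuming only that $L^{-2s}T^*$ is bounded. The algorithm and the stopping rule are those of [3]. Let $F_\alpha$ be the spectral family of $A=TL^{-2s}T^*$, let $R_\alpha=L^{-2s}T^*(A+\alpha I)^{-1}$, and let $P_\alpha x^\dagger$ solve $Tx=(I-F_\alpha)y$. Suppose that $\psi$ is positive and nondecreasing and that $\psi(\delta)\delta^{-\kappa}$ is nonincreasing for some $\kappa<1$. Theorem 2 shows that the worst case error is $O(\psi(\delta))$ **if and only if**

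$$\|x^\dagger-P_\alpha x^\dagger\|+\|R_\alpha\|\,\|F_\alpha y\|=O\big(\psi(\|F_\alpha y\|)\big)\qquad(\alpha\to0).$$

In both directions the constants depend only on $\tau$ and $\kappa$. To our knowledge, no such characterization was available for preconditioned conjugate gradients.

The sufficiency proof builds on the techniques of [11, 13]. For necessity, we have to show that a nonlinear iteration really does amplify noise, in a norm unrelated to its spectral decomposition. We do this by writing Tikhonov approximations as convex combinations of the iterates, up to a remainder that can be absorbed.

Section 2 fixes the setting and recalls the facts that we use. Section 3 contains the characterization and its consequences for Hölder rates, minimax optimality, convergence and logarithmic rates. In Section 4 we return to two examples of [3]. In one of them, HSCGNE fails to converge for a constant solution.

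## 2 Hilbert scales and the preconditioned conjugate gradient iteration

### 2.1 Preconditioning in Hilbert scales

Let $L$ be an unbounded selfadjoint operator in $\mathcal X$ with a positive lower bound. It generates the Hilbert scale $(\mathcal X_r)_{r\in\mathbb R}$ with norms $\|x\|_r=\|L^rx\|$; see [5, Section 8.4]. We take the initial guess $x_0=0$. The general case follows by replacing $x^\dagger$ with $x^\dagger-x_0$.

**Assumption 1** *The operator $T$ is bounded and injective, $y=Tx^\dagger$ with $x^\dagger\in\mathcal X$, $s\le0$, and $\mathcal R(T^*)\subset\mathcal X_{-2s}$.*

The last inclusion is needed for the first search direction to lie in $\mathcal X$ for all data. By the closed graph theorem, the operators

$$S:=L^{-2s}T^*,\qquad B:=(L^{-s}T^*)^*,\qquad A:=TS=BB^*$$

are bounded. The operator $B$ extends $TL^{-s}$, and $\mathcal N(A)=\mathcal N(S)=\mathcal N(T^*)$. We write $B=A^{1/2}U$ for the polar decomposition, so that $UB^*=A^{1/2}$ and $\mathcal R(U)=\mathcal N(A)^\perp$.

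The setting of [3] is more restrictive.

**Assumption 2** *We have $y=Tx^\dagger$ with $x^\dagger\in\mathcal X$, and $\|Tx\|\le\overline m\|x\|_{-a}$ on $\mathcal X$ for some $a,\overline m>0$. The extension of $T$ to $\mathcal X_{-a}$ is injective, and $-a/2\le s\le0$.*

We use the following consequence of the Heinz inequality; see [4] or [3, Proposition 1].

**Proposition 1** *Assumption 2 implies Assumption 1. It also implies, for $0\le r\le1$, that*

$$\|x\|_{r(a+s)}\le\overline m^{\,r}\|(B^*B)^{-r/2}x\|,\qquad x\in\mathcal R((B^*B)^{r/2}).$$

*If $\|Tx\|\sim\|x\|_{-a}$, the two sides are equivalent.*

The result that we improve reads as follows.

**Theorem 1** ([3, Theorem 4]) *Let Assumption 2 hold, let $u>0$, and suppose that*

$$x^\dagger=L^{-s}(B^*B)^{\frac{u-s}{2(a+s)}}w,\qquad\|w\|\le\rho. \tag{4}$$

*Then Algorithm 1 below, stopped by* (3), *satisfies $\|x^\delta_{k_*}-x^\dagger\|=O(\delta^{u/(a+u)})$.*

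### 2.2 The iteration and its polynomials

We omit the superscript $\delta$ on the iterates and abbreviate

$$d_k=y^\delta-Tx_k,\qquad m_k=\|d_k\|^2,\qquad\gamma_k=\langle Sd_k,T^*d_k\rangle=\langle Ad_k,d_k\rangle.$$

**Algorithm 1 (HSCGNE)** Set $x_0=0$ and $p_1=Sd_0$. For $k=1,2,\dots$, as long as $\gamma_{k-1}\ne0$, compute

$$\omega_k=\frac{\gamma_{k-1}}{\|Tp_k\|^2},\qquad x_k=x_{k-1}+\omega_kp_k,\qquad p_{k+1}=Sd_k+\frac{\gamma_k}{\gamma_{k-1}}p_k.$$

This is CGNE for $B\xi=y^\delta$ with $x=L^{-s}\xi$. Hence the following standard facts hold for all indices that the iteration reaches (cf. [5, Chapter 7], [8]).

**(P1)** The recursion generates polynomials $g_k$ and $r_k(\lambda)=1-\lambda g_k(\lambda)$, with $\deg r_k=k$, such that $x_k=Sg_k(A)y^\delta$ and $d_k=r_k(A)y^\delta$.

**(P2)** We have $\langle Ad_k,h(A)y^\delta\rangle=0$ for every polynomial $h$ of degree less than $k$. The zeros of $r_k$ are simple, lie in $(0,\|A\|]$, and strictly interlace those of $r_{k+1}$.

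**(P3)** We have $m_k-m_{k+1}=\omega_{k+1}\gamma_k>0$. The numbers $m_k$ reach or converge to $\operatorname{dist}(y^\delta,\mathcal R(T))^2\le\delta^2$. In particular, $k_*$ is finite.

The recursion gives $p_{j+1}=\gamma_j\sum_{i\le j}Sd_i/\gamma_i$ and, with (P3), $g_{j+1}-g_j=(m_j-m_{j+1})\sum_{i\le j}r_i/\gamma_i$. Summation yields

$$g_k=\sum_{i<k}\frac{m_i-m_k}{\gamma_i}\,r_i,\qquad\theta_k:=|r_k'(0)|=\sum_{i<k}\frac{m_i-m_k}{\gamma_i}. \tag{5}$$

The number $\theta_k$ is also the sum of the reciprocal zeros of $r_k$. Factorizing $r_k$, we see that it is nonincreasing on $[0,1/\theta_k]$ and that

$$1-\theta_k\lambda\le r_k(\lambda)\le e^{-\theta_k\lambda}\quad(0\le\lambda\le1/\theta_k),\qquad r_k(-t)\ge1+t\theta_k\quad(t>0). \tag{6}$$

## 3 Characterization of the convergence rates

Assumption 1 holds throughout. Our object of study is the worst case error at a fixed solution,

$$E(\delta):=\sup\big\{\|x_{k_*(\delta,y^\delta)}-x^\dagger\|:\ \|y^\delta-y\|\le\delta\big\}.$$

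Let $F_\alpha$ be the spectral projection of $A$ for $[0,\alpha]$. For $\alpha>0$, define the bounded operators

$$R_\alpha=S(A+\alpha I)^{-1},\qquad Q_\alpha=SA^{-1}(I-F_\alpha),\qquad P_\alpha=Q_\alpha T,$$

where $A^{-1}$ is taken on $\mathcal R(I-F_\alpha)$. Put

$$n(\alpha)=\|R_\alpha\|,\qquad\eta(\alpha)=\|F_\alpha y\|,\qquad b(\alpha)=\|x^\dagger-P_\alpha x^\dagger\|,$$

and

$$D(\alpha)=b(\alpha)+n(\alpha)\eta(\alpha).$$

The function $\eta$ is nondecreasing and right continuous, and $\eta(0+)=0$ because $y\perp\mathcal N(A)$. Since $T(x^\dagger-P_\alpha x^\dagger)=F_\alpha y$, we have $D(\alpha)=0$ whenever $\eta(\alpha)=0$.

For a bounded Borel function $f$,

$$\|Sf(A)\|\le n(\alpha)\sup_{0\le\lambda\le\|A\|}(\lambda+\alpha)|f(\lambda)|. \tag{7}$$

It follows that

$$\|Q_\alpha\|\le2n(\alpha),\qquad n(\alpha)\le n(\beta)\le\frac\alpha\beta\,n(\alpha)\quad(0<\beta\le\alpha). \tag{8}$$

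As $(P_\beta-P_\alpha)x^\dagger=Q_\beta F_\alpha y$ for $\beta\le\alpha$, we also obtain

$$D(\alpha)\le b(\beta)+3n(\beta)\eta(\alpha)\qquad(0<\beta\le\alpha). \tag{9}$$

**Definition 1** *A rate function with exponent $\kappa\in[0,1)$ is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$ for which $\psi(\delta)\delta^{-\kappa}$ is nonincreasing. We set $\psi(0)=0$.*

For such a function, $\psi(\delta)/\delta$ is nonincreasing and $\psi(c\delta)\le\max(1,c^\kappa)\psi(\delta)$. The choice $\psi=1$ is allowed.

We need four lemmas. The first is a variant of an inequality of Nemirovskii [13]. The interpolation between consecutive residual polynomials and the exponential bound follow Hucker and Reiß [11].

**Lemma 1** *For $\mu>\delta^2$, let $\Theta(\mu)=\sum_{i:\,m_i>\mu}(m_i-\mu)/\gamma_i$. If $\mu<m_0$, then*

$$\mu\le\|e^{-\Theta(\mu)A/2}y^\delta\|^2.$$

PROOF. By (P3), there are $k\ge0$ and $c\in(0,1]$ with $\mu=(1-c)m_k+cm_{k+1}$. Let $r=(1-c)r_k+cr_{k+1}$. Then $r(0)=1$, and $-r'(0)=\Theta(\mu)$ by (5). By interlacing, $r$ has the sign $(-1)^i$ at the $i$th zero of $r_k$, and it has the sign $(-1)^{k+1}$ at $+\infty$. Thus $r$ has $k+1$ positive zeros.

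Let $\lambda_1$ be the smallest zero and put $h(\lambda)=r(\lambda)/(1-\lambda/\lambda_1)$. For $j\in\{k,k+1\}$, the polynomial $h-r_j$ vanishes at $0$ and has degree at most $j$. Hence (P2) gives $\langle d_j,h(A)y^\delta\rangle=m_j$, and so

$$\mu=\langle(rh)(A)y^\delta,y^\delta\rangle.$$

On $[\lambda_1,\infty)$ we have $rh=(1-\lambda/\lambda_1)h^2\le0$. On $[0,\lambda_1]$, factorization gives $rh\le r\le e^{-\Theta(\mu)\lambda}$. The assertion follows. □

**Lemma 2** *If $\alpha>0$ and $\alpha\theta_k\le1$, then $\|x_k\|\le6n(\alpha)\|y^\delta\|$ and*

$$\|x_k-x^\dagger\|\le\sup_{0<t\le\alpha}b(t)+2n(\alpha)\big(\|d_k\|+2\delta\big).$$

PROOF. By (6), $0\le g_k\le1/\alpha$ on $[0,\alpha]$. Thus $\|Sg_k(A)F_\alpha\|\le2n(\alpha)$ by (7). The first claim now follows from (8), $\|d_k\|\le\|y^\delta\|$ and

$$x_k=Q_\alpha(y^\delta-d_k)+Sg_k(A)F_\alpha y^\delta.$$

The same identity shows that $x_k$ differs from

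$$\bar x:=P_\alpha x^\dagger+Sg_k(A)F_\alpha y$$

by at most $2n(\alpha)(\|d_k\|+2\delta)$.

We may assume that $b$ is bounded on $(0,\alpha]$. Then $t\mapsto P_tx^\dagger$ is bounded and right continuous there, and we claim that

$$\bar x=r_k(\alpha)P_\alpha x^\dagger+\int_0^\alpha(-r_k'(t))P_tx^\dagger\,dt. \tag{10}$$

After applying the injective operator $T$, this reduces to

$$(I-r_k(A))F_\alpha y=\int_0^\alpha(-r_k'(t))(F_\alpha-F_t)y\,dt,$$

which holds by the spectral theorem. The weights in (10) are nonnegative and have total mass one. Therefore $\|\bar x-x^\dagger\|\le\sup_{t\le\alpha}b(t)$. □

The next lemma is the basis of the converse. It starts from the known collinearity of the residuals of shifted systems, which was used for Tikhonov regularization by Frommer and Maass [6]. Gerth and Soodhalter [7] compare shifted and unshifted iterates in the Lanczos basis. We need a representation in terms of the iterates themselves, with positive weights, since such a representation can be estimated in any norm.

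**Lemma 3** *Let $k\ge1$, $t>0$ and $z_t=y^\delta-d_k/r_k(-t)$. There are positive numbers $\pi_0(t),\dots,\pi_k(t)$ with sum one such that*

$$R_tz_t=\sum_{i=0}^k\pi_i(t)x_i,\qquad\pi_i(t)=\frac t{\gamma_i}\big\langle A(A+tI)^{-1}z_t,d_i\big\rangle\quad(i<k). \tag{11}$$

PROOF. The polynomial

$$h(\lambda)=\frac{1-r_k(\lambda)/r_k(-t)}{\lambda+t}$$

has degree $k-1$ and satisfies $h(A)y^\delta=(A+tI)^{-1}z_t$. The polynomials $g_1,\dots,g_k$ form a basis of the polynomials of degree less than $k$, and $g_0=0$. So we can write $h=\sum_{i=0}^k\pi_ig_i$ with $\sum_i\pi_i=1$. This gives the first identity in (11). Moreover,

$$\sum_{i=0}^k\pi_ir_i=1-\lambda h=th+\frac{r_k}{r_k(-t)}.$$

Comparing leading coefficients, we find $\pi_k=1/r_k(-t)>0$ and $th=\sum_{i<k}\pi_ir_i$. The second identity in (11) follows from (P2).

Finally, insert (5) into $h=\sum_j\pi_jg_j$ and compare the coefficients of $r_i$. This gives

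$$\pi_i=\frac t{\gamma_i}\sum_{j=i+1}^k(m_i-m_j)\pi_j\qquad(i<k).$$

Downward induction proves positivity. □

**Lemma 4** *Let $\psi$ be a rate function with exponent $\kappa$, and suppose that $E(\delta)\le\psi(\delta)$ for all $\delta>0$. Then*

$$n(\alpha)\eta(\alpha)\le C\psi(\eta(\alpha))\qquad\text{for all }\alpha>0,$$

*where $C$ depends only on $\tau$ and $\kappa$.*

PROOF. All constants in this proof depend only on $\tau$ and $\kappa$. Let $N=\lceil1/(1-\kappa)\rceil$ and $M=N+2$. We may assume $\eta(\alpha)>0$. In Steps 1–3 we also assume that

$$\eta(\lambda)\le(\lambda/\alpha)^N\eta(\alpha)\qquad\text{for all }\lambda\ge\alpha. \tag{12}$$

Set

$$\delta=\frac{\eta(\alpha)}{2\tau+1},\qquad t=2^{M+2}\tau\alpha.$$

Let $y^\delta$ be any data satisfying (2), and let $k=k_*(\delta,y^\delta)$.

*Step 1: a linear method as a combination of the iterates.* We have $\|F_\alpha y^\delta\|\ge2\tau\delta$, so $k\ge1$. If $\alpha\theta_k<1/2$, then (6) gives $\|d_k\|\ge(1-\alpha\theta_k)\|F_\alpha y^\delta\|>\tau\delta$, which contradicts (3). Hence $\theta_k\ge1/(2\alpha)$, and

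$$r_k(-lt)\ge2^{M+1}\tau\qquad(l\ge1). \tag{13}$$

Put $w_l=(-1)^{l-1}\binom Ml$ for $1\le l\le M$. Then $\sum_lw_l=1$, $\sum_l|w_l|\le2^M$, and by partial fractions

$$f(\lambda):=\prod_{l=1}^M\frac{lt}{\lambda+lt}=\sum_{l=1}^Mw_l\frac{lt}{\lambda+lt}.$$

The linear operator $G:=\sum_lw_lR_{lt}$ does not depend on $y^\delta$. It equals $Sg(A)$, where

$$g(\lambda)=\frac{1-f(\lambda)}\lambda\ge\frac1{\lambda+t}.$$

Thus $R_t$ is the product of $G$ and an operator of norm at most one, and $\|G\|\ge n(t)$.

Let $\Pi_i=\sum_lw_l\pi_i(lt)$. By Lemma 3, $\sum_i\Pi_i=1$, $\sum_i|\Pi_i|\le2^M$, and

$$Gy^\delta-x^\dagger=\sum_{i=0}^k\Pi_i(x_i-x^\dagger)+\sum_{l=1}^M\frac{w_l}{r_k(-lt)}R_{lt}d_k.$$

Using (8) and (13), we obtain

$$\|Gy^\delta-x^\dagger\|\le\sum_{i=0}^k|\Pi_i|\,\|x_i-x^\dagger\|+\frac12\,\delta n(t). \tag{14}$$

*Step 2: the sum in* (14) *is at most $C\psi(\delta)$.* The residual norms decrease strictly. Therefore, for $i<k$, the iterate $x_i$ is the output of the method for the same data and the larger noise level $\sqrt{m_i}/\tau$. The hypothesis gives

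$$\|x_i-x^\dagger\|\le\psi\big(\max\{\delta,\sqrt{m_i}/\tau\}\big),\qquad0\le i\le k. \tag{15}$$

By (12) and a dyadic decomposition of the spectrum,

$$\|(I+A/t)^{-N-1}y^\delta\|\le\delta+\eta(t)+\sum_{j\ge0}2^{-j(N+1)}\eta(2^{j+1}t)\le C\delta.$$

Both $\lambda f(\lambda)/t$ and $e^{-\lambda/(2t)}$ are bounded by $C(1+\lambda/t)^{-N-1}$. So there is a constant $C_1\ge\tau$ with

$$\|Af(A)y^\delta\|\le C_1t\delta,\qquad\|e^{-A/(2t)}y^\delta\|<C_1\delta. \tag{16}$$

For $i<k$, formula (11) gives

$$\gamma_i\Pi_i=\langle Af(A)y^\delta,d_i\rangle-\sum_{l=1}^M\frac{w_l\,lt}{r_k(-lt)}\big\langle A(A+ltI)^{-1}d_k,d_i\big\rangle,$$

and hence $|\Pi_i|\le Ct\delta\sqrt{m_i}/\gamma_i$.

Let $\mu=C_1^2\delta^2$ and $J=\{i:m_i>2\mu\}\subset\{0,\dots,k-1\}$. Lemma 1 and (16) imply $\Theta(\mu)\le1/t$; this is trivial if $m_0\le\mu$. For $i\in J$ we have $m_i\le2(m_i-\mu)$, and the right side of (15) is at most $\psi(\delta)\sqrt{m_i}/\delta$. Therefore

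$$\sum_{i\in J}|\Pi_i|\,\|x_i-x^\dagger\|\le Ct\psi(\delta)\sum_{i\in J}\frac{m_i}{\gamma_i}\le2Ct\,\Theta(\mu)\psi(\delta)\le2C\psi(\delta).$$

For $i\notin J$, the right side of (15) is at most $C\psi(\delta)$. These terms are controlled by $\sum_i|\Pi_i|\le2^M$.

*Step 3: absorption.* We have shown that

$$\|Gy^\delta-x^\dagger\|\le C\psi(\delta)+\tfrac12\delta n(t)$$

for all data satisfying (2). Apply this to $y^\delta=y\pm e$, take the difference, and then take the supremum over $\|e\|\le\delta$. We get

$$\delta n(t)\le\delta\|G\|\le C\psi(\delta)+\tfrac12\delta n(t).$$

Thus $\delta n(t)\le2C\psi(\delta)$. By (8), the assertion holds for every $\alpha$ satisfying (12).

*Step 4: general $\alpha$.* The function $\eta(\lambda)\lambda^{-N}$ is upper semicontinuous and tends to zero at infinity. It therefore attains its maximum over $[\alpha,\infty)$ at some $\alpha'$, and $\alpha'$ satisfies (12). With $c=\eta(\alpha')/\eta(\alpha)\ge1$, we have $\alpha'/\alpha\le c^{1/N}\le c^{1-\kappa}$. Hence, by (8),

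$$n(\alpha)\eta(\alpha)\le c^{-\kappa}n(\alpha')\eta(\alpha')\le Cc^{-\kappa}\psi(c\,\eta(\alpha))\le C\psi(\eta(\alpha)).\qquad\square$$

We can now prove the main result.

**Theorem 2** *Let Assumption 1 hold, let Algorithm 1 be stopped by* (3) *with $\tau>1$, and let $\psi$ be a rate function with exponent $\kappa<1$. There is a constant $C$, depending only on $\tau$ and $\kappa$, such that the following hold.*

*(i) If $D(\alpha)\le\psi(\eta(\alpha))$ for all $\alpha>0$, then $E(\delta)\le C\psi(\delta)$ for all $\delta>0$.*

*(ii) If $E(\delta)\le\psi(\delta)$ for all $\delta>0$, then $D(\alpha)\le C\psi(\eta(\alpha))$ for all $\alpha>0$.*

*(iii) With the convention $0/0=0$,*

$$\frac1C\limsup_{\alpha\to0}\frac{D(\alpha)}{\psi(\eta(\alpha))}\le\limsup_{\delta\to0}\frac{E(\delta)}{\psi(\delta)}\le C\limsup_{\alpha\to0}\frac{D(\alpha)}{\psi(\eta(\alpha))}.$$

*In particular, $E(\delta)\to0$ as $\delta\to0$ if and only if $D(\alpha)\to0$ as $\alpha\to0$.*

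PROOF. *(i)* Let $y^\delta$ satisfy (2), and let $k=k_*$. If $k=0$, then $\|y\|\le(\tau+1)\delta$, and the error is

$$\|x^\dagger\|=b(\|A\|)\le\psi(\|y\|)\le(\tau+1)\psi(\delta).$$

Let $k\ge1$ and put

$$\tau_1=\frac{1+\tau}2,\qquad c_\tau=\frac{\tau^2}{\tau^2-\tau_1^2},\qquad\mu=\tau_1^2\delta^2,\qquad\beta=\frac2{\Theta(\mu)},\qquad\alpha_1=\frac\beta{2c_\tau}.$$

For $i<k$ we have $m_i\le c_\tau(m_i-\mu)$. Thus (5) and Lemma 1 give

$$\alpha_1\theta_k\le1,\qquad(\tau_1-1)\delta\le\|e^{-A/\beta}y\|\le\sum_{j\ge1}e^{1-j}\eta(j\beta). \tag{17}$$

Since $\sum_{j\ge1}(2/e)^{j-1}<4$, there is a $j\ge1$ with $\eta(j\beta)\ge\varepsilon_j\delta$, where $\varepsilon_j=2^{j-3}(\tau_1-1)$. By hypothesis,

$$n(j\beta)\le\frac{\psi(\eta(j\beta))}{\eta(j\beta)}\le\frac{\psi(\varepsilon_j\delta)}{\varepsilon_j\delta}.$$

Together with (8), this yields

$$\delta n(\alpha_1)\le2c_\tau\,j\max\{\varepsilon_j^{-1},\varepsilon_j^{\kappa-1}\}\,\psi(\delta)\le C\psi(\delta).$$

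The constant is independent of $j$ because $\kappa<1$.

Let $\alpha_2=\sup\{\alpha\in(0,\alpha_1]:\eta(\alpha)\le\delta\}>0$. If $\alpha_2<\alpha_1$, right continuity gives $\eta(\alpha_2)\ge\delta$, and the hypothesis gives $\delta n(\alpha_2)\le\psi(\delta)$. So $\delta n(\alpha_2/2)\le C\psi(\delta)$ in either case. For $t\le\alpha_2/2$ we have $b(t)\le\psi(\eta(t))\le\psi(\delta)$. Lemma 2 with $\alpha=\alpha_2/2$ now proves (i).

*(ii)* By Lemma 4, it remains to estimate $b(\alpha)$ when $\eta(\alpha)>0$. Take $\delta=\eta(\alpha)$ and $y^\delta=(I-F_\alpha)y$. For these data,

$$x_{k_*}=Q_\alpha(y^\delta-d_{k_*})=P_\alpha x^\dagger-Q_\alpha d_{k_*}.$$

Therefore $b(\alpha)\le E(\delta)+2\tau n(\alpha)\eta(\alpha)\le C\psi(\eta(\alpha))$.

*(iii)* We first show that $E$ is always bounded on $[\delta_0,\infty)$ for each $\delta_0>0$. If $k_*=0$, the error is $\|x^\dagger\|$. If $k_*\ge1$, then $\|y^\delta\|\le\tau\|y\|/(\tau-1)$. Moreover (17), which did not use the hypothesis of (i), bounds $\beta$ and $\alpha_1$ from below, because $\|e^{-A/\beta}y\|\to0$ as $\beta\to0$. The first estimate of Lemma 2 then bounds $x_{k_*}$.

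Let $\kappa'=(1+\kappa)/2$. For $K,K'>0$, the function

$$\tilde\psi(\delta)=K\psi(\delta)+K'\delta^{\kappa'}$$

is a rate function with exponent $\kappa'$, and $\tilde\psi(\delta)/\psi(\delta)\to K$ as $\delta\to0$.

If $E\le K\psi$ near zero, then $E\le\tilde\psi$ everywhere for a suitable $K'$, and (ii) gives the first inequality. If $D(\alpha)\le K\psi(\eta(\alpha))$ for $\alpha\le\alpha_0$, then (9) with $\beta=\alpha_0$ and the bound $\eta\le\|y\|$ show that $D\le\tilde\psi\circ\eta$ everywhere for a suitable $K'$. Now (i) gives the second inequality. The last assertion is the case $\psi=1$. □

**Remark 1** The function $D$ does not involve $\tau$. Hence the set of solutions with a given rate $\psi$ is the same for all $\tau>1$.

Furthermore, the proofs above use only that the norm measuring the error is complete, that $S$ and $T$ are bounded with respect to it, and that $T$ is injective. Let $\mathcal Z$ be any Banach space that is continuously embedded in $\mathcal X$ and contains $x^\dagger$ and $\mathcal R(S)$. Then Theorem 2 holds, with the same constants, when $E$, $b$ and $n$ are measured in $\mathcal Z$.

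**Remark 2** Theorem 2 is false for $\kappa=1$. Let $(Tx)(t)=tx(t)$ on $L_2(0,1)$, $L=T^{-1}$ and $s=-1/2$, so that $S=I$ and $A=T$. If $x^\dagger$ is the indicator function of $(1/2,1)$, then $D\le4\eta$.

Take noise of norm $\delta$ supported in $(0,\epsilon)$ with $\epsilon<1/2$. Then $\|r_{k_*}(A)y\|\le\tau\delta$, which forces $k_*\to\infty$ as $\delta\to0$. For fixed $\delta$, (17) bounds $\theta_{k_*}$ independently of $\epsilon$, so we can arrange $\epsilon\theta_{k_*}\le1$. By (6) and (P2), $g_{k_*}\ge\theta_{k_*}/2\ge k_*/2$ on $(0,\epsilon)$. Hence $E(\delta)/\delta\to\infty$.

We next recover Theorem 1 in a stronger form.

**Corollary 1** *(a) Let $0<q<\nu$. Suppose that $n(\alpha)\le c\alpha^{-q}$ and $\eta(\alpha)\le\rho\alpha^\nu$ for $0<\alpha\le\|A\|$. Then*

$$E(\delta)\le C\rho^{q/\nu}\delta^{1-q/\nu},\qquad C=C(c,q,\nu,\tau).$$

*If $\eta(\alpha)=o(\alpha^\nu)$, then $E(\delta)=o(\delta^{1-q/\nu})$.*

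*(b) Let Assumption 2 hold, let $u>0$, and put $\nu=\frac{a+u}{2(a+s)}$. The condition $\eta(\alpha)=O(\alpha^\nu)$ implies $E(\delta)=O(\delta^{u/(a+u)})$. If $\|Tx\|\sim\|x\|_{-a}$, it is also necessary for this rate. The source condition* (4) *implies $E(\delta)=o(\delta^{u/(a+u)})$.*

PROOF. (a) For $\alpha\ge\|A\|$, the function $\eta$ is constant and $D$ is nonincreasing. So let $\alpha\le\|A\|$ and $\alpha_j=2^{-j}\alpha$. By (8),

$$\sum_{j\ge0}\|(P_{\alpha_{j+1}}-P_{\alpha_j})x^\dagger\|\le4c\sum_{j\ge0}\alpha_j^{-q}\min\{\eta(\alpha),\rho\alpha_j^\nu\}\le C\rho^{q/\nu}\eta(\alpha)^{1-q/\nu}.$$

Thus $P_{\alpha_j}x^\dagger$ converges. Its limit solves (1) and therefore equals $x^\dagger$. The right side consequently bounds $b(\alpha)$. By the term $j=0$ of the middle sum, it also bounds $n(\alpha)\eta(\alpha)$. Now apply Theorem 2(i).

In this estimate, $\rho$ may be replaced by $\sup_{t\le\alpha}\eta(t)t^{-\nu}$. The second claim then follows from Theorem 2(iii).

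(b) Let $q=\frac a{2(a+s)}\in[1/2,1]$. Proposition 1 with $r=-s/(a+s)$ gives

$$\|Sz\|=\|B^*z\|_{-s}\le C\|A^{1-q}z\|,\qquad z\in\mathcal N(A)^\perp.$$

Hence $n(\alpha)\le C\alpha^{-q}$, and (a) applies with $1-q/\nu=u/(a+u)$. Under (4) we have $y=A^\nu Uw$, so $\eta(\alpha)\le\alpha^\nu\|F_\alpha Uw\|=o(\alpha^\nu)$.

If $\|Tx\|\sim\|x\|_{-a}$, the displayed inequality is an equivalence. Then $n(\alpha)\ge c\alpha^{-q}$ at every positive spectral point $\alpha$ of $A$. If $E(\delta)=O(\delta^{1-q/\nu})$, Theorem 2(iii) gives $\eta(\alpha)\le C\alpha^\nu$ at all small positive spectral points. The estimate extends to all small $\alpha$, since $\eta$ does not increase across a gap of the spectrum. □

Under Assumption 2 alone, $u/(a+u)$ need not be the best exponent in the norm of $\mathcal X$; see Example 1. The next result shows that HSCGNE attains every achievable Hölder exponent below one. Let

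$$\mathcal M_{\nu,\rho}=\{x\in\mathcal X:\ Tx=A^\nu v,\ \|v\|\le\rho\}.$$

Under Assumption 2, $B$ is injective. For $\nu=\frac{a+u}{2(a+s)}$, the polar decomposition then shows that this is exactly the set of solutions satisfying (4).

**Corollary 2** *Let $\nu,\rho>0$ and $0<\kappa<1$. Suppose that some family of maps $\Phi_\delta:\mathcal Y\to\mathcal X$ has error $O(\delta^\kappa)$, uniformly over $x^\dagger\in\mathcal M_{\nu,\rho}$ and data satisfying* (2). *Then HSCGNE has error $O(\delta^\kappa)$ with the same uniformity.*

PROOF. If $x\in\mathcal M_{\nu,\rho}$ and $\|Tx\|\le\delta$, then $y^\delta=0$ is admissible for both $x$ and $-x$. Hence $\|x\|\le C\|Tx\|^\kappa$ when $\|Tx\|$ is small. By scaling, this holds on all of $\mathcal M_{\nu,\rho}$ with another constant.

For $\|z\|\le1$ and $\lambda>0$, the element $x=\rho\lambda^\nu Q_\lambda z$ belongs to $\mathcal M_{\nu,\rho}$ and satisfies $\|Tx\|\le\rho\lambda^\nu$. Thus $\|Q_\lambda\|\le C\lambda^{-q}$ with $q=\nu(1-\kappa)$.

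If $q<1$, we use the identity

$$R_\alpha z=\int_0^\infty\frac\alpha{(\lambda+\alpha)^2}\,Q_\lambda z\,d\lambda,$$

which is verified by applying $T$. It gives $n(\alpha)\le C\alpha^{-q}$. If $q\ge1$, the same bound holds for $\alpha\le\|A\|$, because $n(\alpha)\le\|S\|/\alpha$. Since $\eta(\alpha)\le\rho\alpha^\nu$ on $\mathcal M_{\nu,\rho}$, Corollary 1(a) completes the proof. □

**Corollary 3** *We have $E(\delta)\to0$ for every $x^\dagger\in\mathcal X$ if and only if*

$$P_\alpha\to I\ \text{ strongly as }\alpha\to0\qquad\text{and}\qquad\sup_{\alpha>0}\|R_\alpha\|\,\|F_\alpha T\|<\infty. \tag{18}$$

PROOF. If $E(\delta)\to0$ for every solution, then $D(\alpha)\to0$ for every solution by Theorem 2. This gives the first condition. The second follows from the uniform boundedness principle for the operators $n(\alpha)F_\alpha T$.

Conversely, $F_\alpha y=F_\alpha T(x^\dagger-P_\alpha x^\dagger)$. So (18) implies $D(\alpha)\le Cb(\alpha)\to0$. □

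Finally, we treat the question of logarithmic rates raised in [3]. The smoothness assumption on $x^\dagger$ below does not involve $s$, and $T^*T$ need not commute with $L$.

**Theorem 3** *Let $s\le0$ and $u>0$. Let $\Lambda$ be a selfadjoint operator in $\mathcal X$ with a positive lower bound and $\mathcal D(\Lambda^{u-2s})=\mathcal X_{u-2s}$. Suppose that*

$$\underline m\,\|e^{-c_1\Lambda^p}x\|\le\|Tx\|\le\overline m\,\|e^{-c_2\Lambda^p}x\|,\qquad x\in\mathcal X, \tag{19}$$

*with positive constants $\underline m,\overline m,c_1,c_2,p$. Then $E(\delta)\to0$ for every $x^\dagger\in\mathcal X$. If $\|x^\dagger\|_u\le\rho$, then*

$$E(\delta)\le C\rho\,\big(1+\log_+(\rho/\delta)\big)^{-u/p},$$

*with $C$ independent of $x^\dagger$, $\rho$ and $\delta$. No method has error $o(|\log\delta|^{-u/p})$ uniformly on this ball.*

PROOF. Write $\sigma=-s$, and put $\ell(\alpha)=(\log(1/\alpha))^{1/p}$ for $0<\alpha\le1/e$. By the closed graph theorem and the Heinz inequality, $\|\Lambda^rx\|\sim\|x\|_r$ for $0\le r\le u+2\sigma$. Let $H_N$ be the spectral projection of $\Lambda$ for $[0,N]$.

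*Noise propagation.* By duality, (19) gives $\|e^{c_2\Lambda^p}T^*z\|\le\overline m\|z\|$. In particular, Assumption 1 holds. Splitting $T^*z$ with $H_N$ and using $\|T^*z\|_\sigma=\|A^{1/2}z\|$, we find

$$\|Sz\|\le C\big(N^\sigma\|A^{1/2}z\|+e^{-c_2N^p/2}\|z\|\big).$$

The choice $c_2N^p=\log(1/\alpha)$ yields

$$n(\alpha)\le C\ell(\alpha)^\sigma\alpha^{-1/2},\qquad\|Q_\alpha A^{1/2}\|\le C\ell(\alpha)^\sigma. \tag{20}$$

*Approximation.* We have $y=A^{1/2}\zeta$ with $\zeta=UL^{-\sigma}x^\dagger$. By homogeneity, assume $\|x^\dagger\|_u\le\rho=1$. Then $v=L^{-2\sigma}x^\dagger$ satisfies $\|\Lambda^{u+2\sigma}v\|\le C$. By duality, the lower bound in (19) gives $H_Nv=T^*z_N$ with $\|z_N\|\le Ce^{c_1N^p}$. Hence

$$\zeta=A^{1/2}z_N+UL^\sigma(I-H_N)v,\qquad\|F_\alpha\zeta\|\le C\big(\sqrt\alpha\,e^{c_1N^p}+N^{-u-\sigma}\big).$$

Choosing $4c_1N^p=\log(1/\alpha)$, we obtain $\|F_\alpha\zeta\|\le C\ell(\alpha)^{-u-\sigma}$.

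For $\alpha_j=\alpha^{2^j}$, this bound and (20) give

$$\|(P_{\alpha_{j+1}}-P_{\alpha_j})x^\dagger\|=\|Q_{\alpha_{j+1}}A^{1/2}F_{\alpha_j}\zeta\|\le C\,2^{-ju/p}\ell(\alpha)^{-u}.$$

We sum over $j$ and identify the limit as in Corollary 1. For $\alpha\le1/e$, this proves

$$b(\alpha)\le C\ell(\alpha)^{-u},\qquad\eta(\alpha)\le\phi(\alpha):=C_0\sqrt\alpha\,\ell(\alpha)^{-u-\sigma}. \tag{21}$$

*The rate.* The function $\phi$ is continuous and strictly increasing. Enlarge $C_0$ so that $\phi(1/e)\ge\|y\|$ whenever $\|x^\dagger\|_u\le1$. Given any $\alpha>0$ with $\eta(\alpha)>0$, define $\beta\in(0,1/e]$ by $\phi(\beta)=\eta(\alpha)$. Then $\beta\le\alpha$. By (9), (20) and (21),

$$D(\alpha)\le C\ell(\beta)^{-u}\le C\big(2u/p+\log_+(1/\eta(\alpha))\big)^{-u/p},$$

where the last step uses $\phi(\beta)\ge c\beta$. The function $(2u/p+\log_+(1/\delta))^{-u/p}$ is a rate function with exponent $1/2$, so Theorem 2(i) gives the rate.

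*Convergence.* Write $D(\alpha;x)$ for the value of $D(\alpha)$ at the solution $x$. This is a seminorm in $x$. By (20) and (21),

$$D(\alpha;x)\le C\ell(\alpha)^{-u}\|x\|_u,\qquad D(\alpha;x)\le\|x\|+C\ell(\alpha)^\sigma\|x\|_{-\sigma}.$$

Splitting $x$ with the spectral projection of $L$ for $[0,\ell(\alpha)]$ gives $D(\alpha;x)\le C\|x\|$, uniformly in $\alpha\le1/e$. Since $D(\alpha;x)\to0$ on the dense subspace $\mathcal X_u$, the same holds on $\mathcal X$. Theorem 2 gives $E(\delta)\to0$.

*Optimality.* The operator $\Lambda$ is unbounded, since $L$ is. For a large spectral point $N$ of $\Lambda$, choose $x$ in the spectral subspace for $[N/2,2N]$ with $\|x\|_u=1$. Then $\|x\|\sim N^{-u}$ and $\|Tx\|\le\delta_N:=e^{-c_2(N/2)^p}$. At the data $0$ and noise level $\delta_N$, every method has error at least $\|x\|\sim|\log\delta_N|^{-u/p}$ for one of the solutions $\pm x$. □

## 4 Examples

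We apply the two directions of Theorem 2 to problems considered in [3].

**Example 1 (Backward heat conduction)**

Let $\Omega$ be a bounded $C^{1,1}$ domain, $\mathcal X=\mathcal Y=L_2(\Omega)$, and $L^2=-\Delta$ with Dirichlet conditions. Let $\Lambda^2=-\nabla\cdot(c\nabla)$ with the same boundary conditions, where $c$ is Lipschitz continuous and uniformly positive. For a fixed $t_1>0$, consider $T=e^{-t_1\Lambda^2}$.

By elliptic regularity, $\mathcal D(\Lambda^2)=H^2(\Omega)\cap H_0^1(\Omega)=\mathcal X_2$. Theorem 3 therefore applies with $p=2$ whenever $-1<s\le0$ and $0<u\le2+2s$. For these $s$, HSCGNE converges for every $x^\dagger\in L_2(\Omega)$. It has the optimal rate $O(|\log\delta|^{-u/2})$ for

$$x^\dagger\in\mathcal X_u=\mathcal R\big((-\log T^*T)^{-u/2}\big),$$

which is the usual logarithmic source condition for the unpreconditioned problem (cf. [9]).

For $c=1$, as in [3, Example 4], we have $\Lambda=L$. The conclusions then hold for all $s\le0$ and $u>0$. In this case Assumption 2 holds for every $a>0$ with $a\ge-2s$, and (20) allows any $q\in(1/2,\nu)$ in Corollary 1(a). The source condition (4) thus gives $E(\delta)=O(\delta^\kappa)$ for every

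$$0<\kappa<\frac{u-s}{a+u}.$$

For $s<0$, this improves the exponent $u/(a+u)$ of Theorem 1 under the same hypotheses.

**Example 2 (A degenerate integral equation)**

Let $\mathcal X=\mathcal Y=L_2(0,1)$, let $L^2=-d^2/dt^2$ with Dirichlet conditions, and let $W$ be multiplication by $t^{1/2}$. The operator in [3, Example 2] is $T=WL^{-2}$, and it is preconditioned there with $s=-1$. Assumption 2 holds with $a=2$. We show that

$$\limsup_{\delta\to0}E(\delta)>0\qquad\text{for }x^\dagger\equiv1\text{ and every }\tau>1.$$

Here $S=W$, and $A=WL^{-2}W$ is compact. So $\alpha R_\alpha=W-WA(A+\alpha I)^{-1}$ is a compact perturbation of $W$. Testing with normalized functions supported in $(1-1/j,1)$, $j\to\infty$, gives $n(\alpha)\ge1/\alpha$.

Suppose that $E(\delta)\to0$. Theorem 2 then gives $\eta(\alpha)=o(\alpha)$. By dominated convergence,

$$\|(I+A/\alpha)^{-2}y\|\le\eta(\alpha)+\sum_{j\ge0}4^{-j}\eta(2^{j+1}\alpha)=o(\alpha). \tag{22}$$

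For $\chi\in C_c^\infty(0,1)$, put $V\chi=-t^{-1/2}(t^{-1/2}\chi)''$. Then $AV\chi=\chi$ and $T^*V\chi=t^{-1/2}\chi$. Fix such a function $\chi\ge0$, $\chi\ne0$. For $0<h<1$, let

$$\chi_h(t)=\chi(t/h),\qquad z=V^2\chi_h,\qquad\alpha=h^3.$$

Since $V\chi_h=h^{-3}(V\chi)_h$, we have

$$\|(I+A/\alpha)^2z\|=h^{-11/2}\|(V+I)^2\chi\|.$$

Integration by parts gives

$$\langle y,z\rangle=-\int_0^1t^{-1}(t^{-1/2}\chi_h)''\,dt=-2h^{-5/2}\int_0^1t^{-7/2}\chi\,dt.$$

By the Cauchy–Schwarz inequality, $\|(I+A/\alpha)^{-2}y\|\ge ch^3=c\alpha$ with $c>0$. This contradicts (22).

The constant function belongs to $\mathcal X_u$ for every $u<1/2$. Thus Assumption 2 does not by itself make HSCGNE with the discrepancy principle a convergent regularization method, even on solutions of positive smoothness in the Hilbert scale. By Corollary 3, the additional requirement for convergence on all of $\mathcal X$ is exactly (18).
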